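# Sharp Duality Gaps for Generalized Lagrangian Duals and Sums of Squares Relaxations with Sparse Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kim, Kojima and Waki proved that a POP (polynomial optimization problem) over a box has no duality gap when the SOS (sum of squares) multiplier of each constraint is a polynomial in that constraint alone. We determine how fast the gap closes in the worst case. Every feasible POP of this kind satisfies an error bound with some exponent $\alpha\in(0,1]$ and constant $c$. For $m$ constraints, multipliers built from the Chebyshev polynomial of degree $2q+1$ leave a gap of at most $mc\,e_q(\alpha)$ when the Lagrangian is minimized over the box. Here $e_q(\alpha)$ is an explicit number of order $q^{-2\alpha}$. If $\alpha$ is a ratio of odd integers, this is the exact worst case for every $q$. The SOS relaxation, with univariate multipliers for the box and a dense SOS remainder, converges at the same order. It is exact at a finite order if the minimizer is unique and satisfies the KKT conditions and a strong second order condition.

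**Key words.**
Polynomial Optimization Problem, Sparsity, Lagrangian Dual, Sums of Squares Relaxation, Chebyshev Polynomial, Convergence Rate, Finite Convergence

## 1 Introduction

Lasserre's SDP (semidefinite program) relaxations [12] of a POP attach to every constraint an SOS multiplier in all the variables. Kim, Kojima and Waki [9] proposed generalized Lagrangian duals in which each multiplier inherits the sparsity of its own constraint. Their main theorem [9, Theorem 3.1] concerns a POP over a box. It states that the multipliers $(1-f_j/\gamma)^{2p}$ for the constraints $f_j\ge0$, together with even powers of single variables for the box, close the duality gap as $p\to\infty$. The theorem gives no rate, and they left open whether the SOS relaxation of this dual converges.

For nested supports, such as those in the examples of [9], convergence without a rate follows by combining their theorem with a result of Lasserre and Netzer [13, Corollary 3.3]. Related certificates were given by Kurdyka and Spodzieja [11] and by Muramatsu, Waki and Tunçel [16].

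Rates have mostly been studied with unrestricted multipliers, in terms of the relaxation order $q$ and the Łojasiewicz exponent $\mathcal L$ of the constraints. Baldi and Mourrain [1] obtained the first polynomial rate, using univariate multipliers for the $f_j$ and an unrestricted one for a ball. It was improved to $O(q^{-1/(7\mathcal L+3)})$ in [2] and to $O(q^{-1/(2\mathcal L)})$ in [6]. Recently $O(q^{-2/\mathcal L})$ was announced in [3], and the worst case rate over all Archimedean descriptions was found to be $(\log q)^4/q^2$ [3, 22]. These bounds are not stated for the supports of [9]. Rates for a different sparse relaxation, in which the SOS remainder is also split, are given in [10].

The purpose of this paper is to give a sharp quantitative form of the theorem of [9] that keeps its sparsity. Let $\alpha$ be the exponent in the error bound (2) below; one can always take $\alpha=1/\mathcal L$.

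- We construct multipliers, each the square of a polynomial of degree $q$ in $f_j$, whose duality gap over the box is at most an explicit number of order $q^{-2\alpha}$. When $\alpha$ is a ratio of odd integers, this number is exactly the worst case gap, for every $q$. The multipliers of [9] can leave a gap of order $p^{-\alpha}$.
- We show that the Lagrangian becomes a sum of squares after adding a constant, with a loss of the same order and with univariate box multipliers of degree $O(q)$. This answers the question of [9] for the supports in their examples, with the rate $O(q^{-2\alpha})$. For their two sparse examples the rate is optimal when $\alpha$ is a ratio of odd integers.
- We prove finite convergence of these relaxations when the minimizer is unique and satisfies the KKT conditions and a strong second order condition. Nie [17] proved finite convergence under similar conditions with unrestricted multipliers.

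Several tools come from earlier work. Chebyshev polynomials were used for degree bounds in [21, 1, 7, 22], and the Jackson kernel in [14]. The absorption of small errors by pure powers is due to [13], and truncated square root series appear in [22]. Our main step is to place a convex piecewise linear penalty below the Chebyshev penalty and to dualize it locally. This avoids any loss from the exponential size of the Lagrangian at infeasible points.

Section 2 describes the POP, the supports and the error bound. Section 3 contains the main theorem. Section 4 treats the SOS relaxations. Section 5 proves the lemma behind the main theorem and the finite convergence theorem. Section 6 contains concluding discussions.

We write $\overline\Sigma$ for the set of SOS polynomials in $x\in\mathbb R^n$. For $\mathcal A\subset\mathbb Z^n_+$, $\Sigma(\mathcal A)$ denotes the sums of squares of polynomials with support in $\mathcal A$. We put $[t]_+=\max\{t,0\}$ and denote the Chebyshev polynomial of degree $N$ by $T_N$. The Euclidean norm is $|\cdot|$, and $\|P\|_1$ is the sum of the absolute values of the coefficients of $P$.

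## 2 Polynomial optimization problems and sparsity

Let $\rho>0$ and $C_\rho=[-\rho,\rho]^n$. We consider the POP

$$\text{minimize } f_0(x)\quad\text{subject to } f_j(x)\ge0\ (j=1,\dots,m),\quad x\in C_\rho. \tag{1}$$

Its feasible region $F$ is assumed to be nonempty, and $\zeta^*$ is its optimal value. Let $\mathcal F_j$ be the support of $f_j$, and let $r\ge1$ be the largest degree of $f_0,\dots,f_m$.

The multiplier of $f_j$ will lie in $\Sigma(\mathcal A_j^q)$, and that of $\rho^2-x_i^2$ in $\Sigma(\mathcal B_i^q)$. The two sparse choices of [9, Examples 3.3 and 3.4] are the following.

**Example 2.1.** The set $\mathcal A_j^q$ consists of all sums of $q$ elements of $\{0\}\cup\mathcal F_j$. The set $\mathcal B_i^q$ consists of the exponents of $1,x_i,\dots,x_i^{(q+1)r}$.

**Example 2.2.** The set $\mathcal A_j^q$ consists of the exponents of all monomials of degree at most $q$ in the variables occurring in $f_j$. The set $\mathcal B_i^q$ consists of the exponents of $1,x_i,\dots,x_i^{q+1}$.

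Our bounds are expressed through numbers $\gamma>0$, $c>0$ and $\alpha\in(0,1]$ such that, for all $x\in C_\rho$,

$$f_j(x)\le\gamma\ \ (j=1,\dots,m),\qquad \zeta^*\le f_0(x)+c\sum_{j=1}^m\left(\frac{[-f_j(x)]_+}{\gamma}\right)^{\alpha}. \tag{2}$$

Such numbers always exist. Indeed, $[\zeta^*-f_0]_+$ vanishes at every point of $C_\rho$ where $\sum_j[-f_j]_+$ does. By the Łojasiewicz inequality [4, Corollary 2.6.7], the first function is at most a constant times a positive power of the second on $C_\rho$.

If $\operatorname{dist}(x,F)^{\mathcal L}$ is at most a constant times $\sum_j[-f_j(x)]_+$ on $C_\rho$, with $\mathcal L\ge1$, then we may take $\alpha=1/\mathcal L$, because $f_0$ is Lipschitz on $C_\rho$. We may also increase $\gamma$ by adjusting $c$.

## 3 Generalized Lagrangian duals

### 3.1 Lagrangian functions and relaxations

For $\varphi\in\overline\Sigma^m$ and $\psi\in\overline\Sigma^n$, the Lagrangian functions of [9] are

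$$L_B(x,\varphi)=f_0(x)-\sum_{j=1}^m\varphi_j(x)f_j(x),\qquad L_C(x,\varphi,\psi)=L_B(x,\varphi)-\sum_{i=1}^n\psi_i(x)(\rho^2-x_i^2).$$

Put

$$L_C^*(\varphi,\psi)=\inf_{x\in\mathbb R^n}L_C(x,\varphi,\psi),\qquad L_\square^*(\varphi)=\min_{x\in C_\rho}L_B(x,\varphi).$$

Whenever $L_C(\cdot,\varphi,\psi)-\zeta\in\overline\Sigma$, we have

$$\zeta\le L_C^*(\varphi,\psi)\le L_\square^*(\varphi)\le\zeta^*. \tag{3}$$

If $F$ lies in the ball $\{|x|\le\rho\}$, the minimum of $L_B$ over this ball, also studied in [9], lies between $L_\square^*(\varphi)$ and $\zeta^*$.

### 3.2 Chebyshev multipliers

Let $q\ge1$ and $N=2q+1$. Since $T_N$ is odd, $\chi_q(t)=T_N(\sqrt t)/\sqrt t$ is a polynomial of degree $q$. Define

$$u_q(t)=1-t\chi_q(t)^2=\frac{1+T_N(1-2t)}2,\qquad e_q(\alpha)=\max_{\tau\ge0}\frac{\tau^\alpha}{u_q(-\tau)}.$$

Note that $0\le u_q\le1$ on $[0,1]$. We often write $e_q$ for $e_q(\alpha)$.

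**Lemma 3.1.** *Let $\alpha\in(0,1]$.*

*(a) $u_q(t)\ge[1-N^2t]_+$ for $t\le1$.*

*(b) The maximum defining $e_q$ is attained in $(0,1)$. Moreover,*

$$\tfrac13N^{-2\alpha}\le e_q\le N^{-2\alpha},\qquad \lim_{q\to\infty}N^{2\alpha}e_q=\max_{s>0}\frac{s^{2\alpha}}{\cosh^2s}.$$

*(c) There is an affine function $l$ with $|l'|\le N^{2-2\alpha}$ such that*

$$[-t]_+^\alpha\le[l(t)]_+\le e_q\,u_q(t)\qquad(t\le1).$$

*Proof:* All roots of $u_q$ are real. We can write $u_q(t)=\prod_{i=1}^N(1-t/t_i)$ with $0<t_1\le\dots\le t_N=1$, and $\sum_i1/t_i=T_N'(1)=N^2$. Thus $u_q$ is convex and decreasing on $(-\infty,t_1]$.

A tangent to $u_q$ at a point $t\le0$ lies below $u_q$ on this interval. It is therefore nonpositive from $t_1$ on, so its positive part lies below $u_q$ on $(-\infty,1]$. The tangent at $0$ gives (a).

The ratio defining $e_q$ vanishes at $0$ and at infinity. A maximizer $\tau_*$ satisfies

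$$\frac{N}{\tau_*+1}\le\frac{\alpha}{\tau_*}=\sum_{i=1}^N\frac1{\tau_*+t_i}\le N^2.$$

Hence $\alpha/N^2\le\tau_*\le1/2$. By (a), $u_q(-\tau)\ge1+N^2\tau\ge(N^2\tau)^\alpha$, so $e_q\le N^{-2\alpha}$.

The substitution $\tau=\sinh^2(s/N)$ gives

$$N^{2\alpha}e_q=\max_{s>0}\frac{(N\sinh(s/N))^{2\alpha}}{\cosh^2s}.$$

As $N$ increases, these functions decrease to $s^{2\alpha}/\cosh^2s$, and they all vanish at infinity. The convergence is therefore uniform. Since $\cosh^21<3$, this proves (b).

For (c), let $l$ be the tangent to $(-t)^\alpha$ at $t=-\tau_*$. Concavity gives the first inequality. The line $l$ is also tangent to $e_qu_q$ at that point, which gives the second. Finally,

$$|l'|=\alpha\tau_*^{\alpha-1}\le\alpha^\alpha N^{2-2\alpha}\le N^{2-2\alpha}.\qquad∎$$

### 3.3 Main theorem

Define

$$\varphi_j^q(x)=\frac{c\,e_q(\alpha)}{\gamma}\,\chi_q\!\left(\frac{f_j(x)}{\gamma}\right)^2\qquad(j=1,\dots,m).$$

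Each $\varphi^q_j$ lies in $\Sigma(\mathcal A_j^q)$ for the supports of Example 2.1.

**Theorem 3.2.**

*(a) Assume (2). Then, for every $q\ge1$,*

$$L_\square^*(\varphi^q)\ge\zeta^*-mc\,e_q(\alpha).$$

*(b) Assume (2), with $f_j<\gamma$ on $C_\rho$ for $j=1,\dots,m$. There is a constant $K$, independent of $q$ and $k$, with the following property. For all integers $k\ge q\ge1$ there are univariate SOS polynomials $\psi_i(x_i)$ of degree at most $Kk$ such that*

$$L_C(x,\varphi^q,\psi)-\zeta^*+\left(mc+K\frac{q^2}{k^2}\right)e_q(\alpha)\in\overline\Sigma.$$

*(c) Let $\alpha=a/b$ with odd positive integers $a\le b$. For any $m\ge1$ and $c,\gamma,\rho>0$, there is a POP (1) satisfying (2) such that, for the supports of Example 2.1 and every $q\ge1$,*

$$\max\left\{L_\square^*(\varphi):\varphi_j\in\Sigma(\mathcal A_j^q)\ (j=1,\dots,m)\right\}=\zeta^*-mc\,e_q(\alpha).$$

Part (b) rests on the next lemma, which is proved in Section 5.

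**Lemma 3.3.** *Let $\rho=1$ and suppose that $f_j<1$ on $C_1$ for $j=1,\dots,m$. There is a constant $K$, depending only on the POP, for which the following holds. Let $\Lambda\ge1$ and let $k\ge1$ be an integer. Let $l$ be affine, and let $U$ be a univariate polynomial of degree at most $2k+1$. Suppose that*

$$|l'|\le\Lambda,\qquad |U|\le\Lambda\ \text{ on }[0,1],\qquad [l]_+\le U\ \text{ on }(-\infty,1],$$

*and that $f_0+\sum_{j=1}^m[l(f_j)]_+\ge\zeta^*$ on $C_1$. Then there are univariate SOS polynomials $\psi_i(x_i)$ of degree at most $Kk$ such that*

$$f_0+\sum_{j=1}^mU(f_j)-\sum_{i=1}^n\psi_i(x_i)(1-x_i^2)-\zeta^*+\frac{K\Lambda}{k^2}\in\overline\Sigma.$$

*Proof of Theorem 3.2:* By scaling the variables and the constraints we may assume $\rho=\gamma=1$. Then

$$L_B(x,\varphi^q)=f_0(x)+c\,e_q\sum_{j=1}^mu_q(f_j(x))-mc\,e_q. \tag{4}$$

(a) This follows from (4), Lemma 3.1(c) and (2).

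(b) Apply Lemma 3.3 with $U=c\,e_qu_q$, with $c$ times the affine function of Lemma 3.1(c), and with $\Lambda=(1+c)N^{2-2\alpha}$. Its hypotheses hold by Lemma 3.1 and (2). Lemma 3.1(b) and $N\le3q$ give $\Lambda\le27(1+c)q^2e_q$. The assertion now follows from (4).

(c) By scaling the objective we may also assume $c=1$. We first prove that, for every nonnegative univariate polynomial $\sigma$ of degree at most $2q$,

$$\delta:=\max_{\xi,\eta\in[-1,1]}\left(\xi^b\sigma(\xi^b)-\xi^a\eta^2\right)\ge e_q(\alpha). \tag{5}$$

Put $P(t)=t\sigma(t)$. Taking $\eta=0$ shows that $0\le P\le\delta$ on $[0,1]$. We use Chebyshev's inequality [5]: a polynomial of degree at most $N$ that is bounded by $1$ in absolute value on $[0,1]$ is bounded by $|T_N(1-2t)|$ outside $[0,1]$. Applied to $2P-\delta$, it gives

$$P(-\tau)\ge\frac\delta2\left(1-T_N(1+2\tau)\right)=\delta-\delta\,u_q(-\tau)\qquad(\tau\ge0).$$

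For $\tau\in[0,1]$, the choice $\xi=-\tau^{1/b}$, $\eta=1$ gives $\delta\ge P(-\tau)+\tau^\alpha$. Hence $\delta\,u_q(-\tau)\ge\tau^\alpha$ on $[0,1]$, and (5) follows from Lemma 3.1(b).

Now consider the POP in $2m$ variables

$$\text{minimize }\sum_{j=1}^mx_j^ay_j^2\quad\text{subject to } x_j^b\ge0\ (j=1,\dots,m),\quad (x,y)\in[-1,1]^{2m}. \tag{6}$$

Here $\zeta^*=0$, and (2) holds because $x_j^ay_j^2\ge-[-x_j^b]_+^\alpha$. Every $\varphi_j\in\Sigma(\mathcal A_j^q)$ has the form $\sigma_j(x_j^b)$, where $\sigma_j$ is nonnegative and has degree at most $2q$. The Lagrangian separates over $j$, so (5) gives $L_\square^*(\varphi)\le-m\,e_q$. By (a), equality holds for $\varphi=\varphi^q$. ∎

**Remark 3.4.** The coefficient of $e_q$ in (b) tends to $mc$ when $k/q\to\infty$. For the exponents in (c), this limit cannot be lowered by any fixed factor. To see this, apply (b) to (6) with $\gamma>1$ close to $1$ and $c=\gamma^\alpha$, and compare with (3) and (c).

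**Remark 3.5.** Take (6) with $m=1$ and $\alpha<1$, and use the multiplier $(1-f_1/\gamma)^{2p}$ of [9], where $\gamma\ge1$. At $x_1^b=-1/p$, $y_1=1$, the Lagrangian $L_B$ is at most $-p^{-\alpha}+8/p$. So this multiplier leaves a gap of order at least $p^{-\alpha}$. The Chebyshev multiplier of the same degree leaves $O(p^{-2\alpha})$.

## 4 Sums of squares relaxations

### 4.1 Convergence rate

The SOS relaxation of [9, Section 4.2] has the optimal value

$$\zeta_C^q=\sup\left\{\zeta:\ L_C(\cdot,\varphi,\psi)-\zeta\in\overline\Sigma,\ \ \varphi_j\in\Sigma(\mathcal A_j^q),\ \ \psi_i\in\Sigma(\mathcal B_i^q)\right\}.$$

It is the value of an SDP [9, Section 4.3].

**Theorem 4.1.** *Take the supports of Example 2.1 or of Example 2.2.*

*(a) If (2) holds, then $0\le\zeta^*-\zeta_C^q=O(q^{-2\alpha})$ as $q\to\infty$.*

*(b) If $\alpha\le1$ is a ratio of odd positive integers, there is a POP satisfying (2) with this exponent for which $\zeta^*-\zeta_C^q\ge\frac13(2q+1)^{-2\alpha}$ for every $q\ge1$.*

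*Proof:* (a) Increase $\gamma$ so that Theorem 3.2(b) applies, and let $K\ge1$ be its constant. For large $q$, use that theorem with both of its indices equal to $q'=\lfloor q/(K+r)\rfloor$.

In both examples, every polynomial of degree at most $q'$ in $f_j$ has support in $\mathcal A_j^q$. Every univariate SOS polynomial in $x_i$ of degree at most $Kq'$ lies in $\Sigma(\mathcal B_i^q)$. Thus $\zeta^*-\zeta_C^q\le(mc+K)e_{q'}=O(q^{-2\alpha})$.

(b) For Example 2.1, use (6), (3) and Lemma 3.1(b). For Example 2.2, write $\alpha=a/b$ and consider

$$\text{minimize }x^ay^2\quad\text{subject to } z\ge0,\quad (x^b-z)/2\ge0,\quad (x,y,z)\in[-1,1]^3. \tag{7}$$

Here $\zeta^*=0$. Since $[-x]_+^b\le[-f_1]_++2[-f_2]_+$, condition (2) holds with $\gamma=1$ and $c=2$.

The multiplier $\varphi_1$ is a nonnegative polynomial in $z$ of degree at most $2q$. On the surface $z=x^b$, the Lagrangian $L_B$ equals $x^ay^2-x^b\varphi_1(x^b)$, whatever $\varphi_2$ is. Hence $L_\square^*(\varphi)\le-e_q$ by (5), and we conclude as before. ∎

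The multiplier $\varphi_j^q$ is a nonnegative multiple of a square that depends only on $f_j$, $\gamma$ and $q$. So the rate in (a) persists if the Gram matrix of each $\varphi_j$ is replaced by one nonnegative scalar variable multiplying that square. The numbers $c$ and $\alpha$ need not be known.

### 4.2 Finite convergence

In this subsection we put $f_{m+i}=\rho^2-x_i^2$ for $i=1,\dots,n$.

**Theorem 4.2.** *Suppose that (1) has a unique minimizer $x^*$, and that there is $\lambda\in\mathbb R_+^{m+n}$ with the following properties, where $G=f_0-\sum_{j=1}^{m+n}\lambda_jf_j$.*

- *$\nabla G(x^*)=0$, and $\lambda_jf_j(x^*)=0$ for all $j$.*
- *$\nabla^2G(x^*)$ is positive definite on the subspace $\{d:\nabla f_j(x^*)^Td=0\text{ whenever }\lambda_j>0\}$.*

*Then there are multipliers $\varphi_j$, each the square of a polynomial in $f_j$, and univariate SOS polynomials $\psi_i(x_i)$ such that*

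$$L_C(\cdot,\varphi,\psi)-\zeta^*\in\overline\Sigma.$$

*In particular, for the supports of Examples 2.1 and 2.2, $\zeta_C^q=\zeta^*$ and the supremum is attained for all large $q$.*

The proof is given in Section 5.3. The two conditions hold under linear independence of the active gradients, strict complementarity and second order sufficiency, which are the assumptions of [17].

Unlike in [17], uniqueness cannot be omitted. Consider minimizing $x(2+y)+(y^2-1/4)^2$ over $[-1,1]^2$ subject to $x\ge0$. Both minimizers $(0,\pm1/2)$ satisfy the three assumptions just listed. If a multiplier $\varphi(x)$ attained $L_\square^*(\varphi)=0$, stationarity at these two points would force both $\varphi(0)=5/2$ and $\varphi(0)=3/2$.

### 4.3 Comparison to Lasserre's SDP relaxation

Theorem 4.1 gives the rate $O(q^{-2/\mathcal L})$ with sparse multipliers. This is the rate announced in [3, Remark 2.24] for unrestricted ones. For $\mathcal L=1$, the order $q^{-2}$ is the worst case even with unrestricted multipliers [3, Theorem 2.23].

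For $\alpha<1$ the two settings differ. On the POP (7), Lasserre's relaxation has error $O((\log q)^4/q^2)$ by [3, 22]. The relaxation of Example 2.2 has error of exact order $q^{-2\alpha}$. Thus the dependence on the exponent cannot be removed while these sparse supports are kept.

## 5 Proofs of Lemma 3.3 and Theorem 4.2

### 5.1 Certificates on a larger box

Let $R>1$ and $Q=[-R,R]^n$. For $I\subset\{1,\dots,n\}$, put $g_I=\prod_{i\in I}(R^2-x_i^2)$. Let $\mathcal T_d$ be the cone of polynomials $\sum_I\sigma_Ig_I$ with $\sigma_I\in\overline\Sigma$ and $\deg(\sigma_Ig_I)\le d$. Then $\mathcal T_d\,\mathcal T_{d'}\subset\mathcal T_{d+d'}$.

We use the following known facts.

- **(F1)** [18] Let $W$ be univariate of degree at most $d$. If $W\ge0$ on $\mathbb R$, it is SOS. If $W\ge0$ on $[-R,R]$, then $W(x_i)\in\mathcal T_{d+1}$. If $W\ge0$ on $(-\infty,1]$, then $W=\sigma_0+(1-t)\sigma_1$ with SOS polynomials $\sigma_0,\sigma_1$ of degree at most $d$.
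- **(F2)** [20] A polynomial that is positive on $Q$ lies in some $\mathcal T_d$.
- **(F3)** [19, 15] The same holds for a polynomial that is nonnegative on $Q$ and has finitely many zeros in $Q$, all in the interior and with positive definite Hessian.
- **(F4)** [8] For $\beta\in\mathbb Z_+^n$ with coordinate sum $s$, we have $\sum_ix_i^{2s}-x^{2\beta}\in\overline\Sigma$.

The next lemma is a quantitative variant of the perturbation result of [13].

**Lemma 5.1.** *Let $P\in\mathcal T_d$, let $M\ge1$ be an integer, and put $D=d+2nM$. Let $\nu=0$, or let $\nu=1$ and $P(0)=0$. Then*

$$P+\eta\sum_{i=1}^n\left(x_i^{2\nu}+x_i^{2D}\right)\in\overline\Sigma,\qquad\text{where }\ \eta=K^{d+1}R^{-2M}\max_{C_1}|P|$$

*and $K$ depends only on $n$ and $R$.*

*Proof:* Write $P=\sum_I\sigma_Ig_I$. On $C_1$ every term is nonnegative and $g_I\ge(R^2-1)^{|I|}$. So each $\sigma_I$ is at most a constant times $\max_{C_1}|P|$ there. Expansion in products of Chebyshev polynomials, together with $\|T_i\|_1\le3^i$, gives

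$$\|\sigma_I\|_1\le2^n(d+1)^n3^d\max_{C_1}\sigma_I.$$

The Taylor series of $\sqrt{R^2-t^2}$ has coefficient norm at most $2R$. Its terms of degree above $2M$ have total norm at most $2R^{1-2M}$. Let $s(t)$ be its truncation at degree $2M$, and put $s_I=\prod_{i\in I}s(x_i)$. The norm is submultiplicative, so $\|g_I-s_I^2\|_1$ is at most a constant times $R^{-2M}$.

Hence, for a suitable $K$,

$$P=\sum_I\sigma_Is_I^2+E,\qquad E=\sum_I\sigma_I(g_I-s_I^2),\qquad\|E\|_1\le\eta,\qquad\deg E\le2D.$$

If $P(0)=0$, each $\sigma_I$ vanishes at $0$. Being SOS, it has no terms of degree below $2$, and neither does $E$.

In both cases, each monomial of $E$ can be written as $x^\beta x^{\beta'}$ with both factors of degree between $\nu$ and $D$. The polynomials $\frac12(x^{2\beta}+x^{2\beta'})\pm x^\beta x^{\beta'}$ are squares. For an integer $h$ with $\nu\le h\le D$, the univariate polynomial $x_i^{2\nu}+x_i^{2D}-x_i^{2h}$ is nonnegative. By (F1) and (F4),

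$$\sum_i\left(x_i^{2\nu}+x_i^{2D}\right)\pm x^\beta x^{\beta'}\in\overline\Sigma.$$

Summing over the terms of $E$ proves the lemma. ∎

### 5.2 Proof of Lemma 3.3

Here $K,K_0,K_1,d_0$ denote constants that depend only on the POP, and $K$ may change from line to line. Fix $R>1$ such that $f_j<1$ on $Q$ for $j=1,\dots,m$. Put $f_{m+i}=(1-x_i^2)/2$ for $i=1,\dots,n$.

**Step 1: penalizing the box.** The function $f_0+\sum_{j\le m}[l(f_j)]_+$ is Lipschitz on $Q$ with constant at most $K_0\Lambda$. Also,

$$\operatorname{dist}(x,C_1)\le\sum_i[|x_i|-1]_+\le\sum_i[-f_{m+i}(x)]_+.$$

Set $l_j=l$ and $U_j=U$ for $j\le m$. For $j>m$, set

$$l_j(t)=-K_0\Lambda t,\qquad U_j(t)=\frac{K_0\Lambda}{(2k+1)^2}\,u_k(t).$$

By Lemma 3.1(a) and the hypothesis, $[l_j]_+\le U_j$ on $(-\infty,1]$ for all $j$. With $h_0=f_0$ and $h_j=l_j(f_j)$, we have

$$h_0+\sum_{j=1}^{m+n}[h_j]_+\ge\zeta^*\quad\text{on }Q. \tag{8}$$

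Define

$$P=f_0+\sum_{j=1}^{m+n}U_j(f_j)-\zeta^*.$$

**Step 2: a certificate centered at each point.** We show that there is $\mu\le K\Lambda$ such that

$$P+2\mu|x-y|^2\in\mathcal T_{Kk}\qquad\text{for every }y\in Q. \tag{9}$$

Put $z=x-y$, and let a bar denote the first order Taylor polynomial at $y$. Each $f_j-\bar f_j$ is a linear combination of a fixed finite list of terms $x^\beta z_iz_{i'}$, with coefficients bounded uniformly in $y\in Q$.

By (F2), for large $K_1$ the polynomials $K_1\pm x^\beta$ for this list all lie in one cone $\mathcal T_d$. We also have the identity

$$K_1(z_i^2+z_{i'}^2)\pm2x^\beta z_iz_{i'}=\tfrac12(K_1+x^\beta)(z_i\pm z_{i'})^2+\tfrac12(K_1-x^\beta)(z_i\mp z_{i'})^2.$$

Since $|l_j'|\le K\Lambda$, there are numbers $0\le\mu_j\le K\Lambda$ and $d_0\ge3$, independent of $y$, such that

$$\mu_j|x-y|^2\pm(h_j-\bar h_j)\in\mathcal T_{d_0}\qquad(j=0,\dots,m+n). \tag{10}$$

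Let $\mu=\sum_j\mu_j$. By (8) and (10),

$$\bar h_0+\sum_{j\ge1}[\bar h_j]_++\mu|x-y|^2\ge\zeta^*\quad\text{on }Q.$$

Write $[\bar h_j]_+=\max_{0\le\theta_j\le1}\theta_j\bar h_j$. The resulting function is convex in $x\in Q$ and linear in $\theta$. The minimax theorem therefore gives $\theta\in[0,1]^{m+n}$, depending on $y$, such that

$$\bar h_0+\sum_{j\ge1}\theta_j\bar h_j+\mu|x-y|^2-\zeta^*\ge0\quad\text{on }Q.$$

This polynomial is a sum of univariate quadratics. Subtracting from each its minimum on $[-R,R]$ and using (F1), we see that it lies in $\mathcal T_3$. Adding the certificates (10) gives

$$h_0+\sum_{j\ge1}\theta_jh_j+2\mu|x-y|^2-\zeta^*\in\mathcal T_{d_0}. \tag{11}$$

Finally, $U_j-\theta_jl_j$ is nonnegative on $(-\infty,1]$ and has degree at most $2k+1$. By (F2), $1-f_j$ lies in a fixed cone $\mathcal T_d$. So (F1) gives $U_j(f_j)-\theta_jh_j\in\mathcal T_{Kk}$. Adding these polynomials to (11) proves (9).

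**Step 3: averaging over the centers.** Let $J(\omega)=\sum_{i=0}^{2k}a_i\cos i\omega$ be the Jackson kernel [5, Chapter 7]. It satisfies

$$J\ge0,\qquad a_0=1,\qquad\int_{-\pi}^{\pi}J(\omega)\,\omega^2\,d\omega\le K/k^2.$$

Put $w(t,\phi)=\sum_ia_iT_i(t/R)\cos i\phi$. Then

$$w(R\cos\omega,\phi)=\tfrac12\left(J(\omega-\phi)+J(\omega+\phi)\right),$$

so $w(\cdot,\phi)\ge0$ on $[-R,R]$.

Let $\operatorname{Av}$ denote the average over $2k+3$ equally spaced angles $\phi$. It agrees with the mean over the circle for trigonometric polynomials of degree at most $2k+2$. The cosine is even and $1$-Lipschitz, so

$$\operatorname{Av}w(t,\phi)=1,\qquad v(t):=\operatorname{Av}\left[w(t,\phi)(t-R\cos\phi)^2\right]\le K/k^2\quad(|t|\le R).$$

In (9), take $y_i=R\cos\phi_i$ and multiply by $\prod_iw(x_i,\phi_i)$, which lies in $\mathcal T_{n(2k+1)}$ by (F1). Averaging over all the $\phi_i$ gives $P+2\mu\sum_iv(x_i)\in\mathcal T_{Kk}$. Applying (F1) to $K/k^2-v$, we obtain

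$$P_1:=P+K\Lambda/k^2\in\mathcal T_{Kk}.$$

**Step 4: removing the larger box.** Each $U_j$ is bounded by $K\Lambda$ on $[0,1]$. Chebyshev's inequality therefore gives $\max_{C_1}|P_1|\le K^k\Lambda$.

Apply Lemma 5.1 with $\nu=0$ and with $M$ a sufficiently large constant multiple of $k$. Then $D\le Kk$ and $\eta\le\Lambda/k^2$, so

$$P_1+\frac{\Lambda}{k^2}\sum_{i=1}^n\left(1+x_i^{2D}\right)\in\overline\Sigma.$$

Substitute

$$1+x_i^{2D}=2-(1-x_i^2)\sum_{h=0}^{D-1}x_i^{2h},\qquad u_k(f_{m+i})=1-\tfrac12(1-x_i^2)\,\chi_k(f_{m+i})^2.$$

The constants produced by these substitutions add up to at most $K\Lambda/k^2$. The lemma follows with

$$\psi_i(x_i)=\frac{K_0\Lambda}{2(2k+1)^2}\,\chi_k\!\left(\frac{1-x_i^2}{2}\right)^2+\frac{\Lambda}{k^2}\sum_{h=0}^{D-1}x_i^{2h}.\qquad∎$$

### 5.3 Proof of Theorem 4.2

Assume $\rho=1$ and put $z=(x-x^*)/3$. Let $Q=\{z:\|z\|_\infty\le2\}$, which contains the box $x\in C_1$. Scale the constraints, and $\lambda$ accordingly, so that $|f_j|\le1$ on $Q$ for $j=1,\dots,m+n$.

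Put $b_j=f_j(x^*)$. Define $a_j(t)=\lambda_j$ if $\lambda_j>0$, and $a_j(t)=(t-b_j)^2$ otherwise. Consider the following variant of the Lagrangian of [9]:

$$L_p=f_0-\sum_{j=1}^{m+n}a_j(f_j)\,(1-f_j)^{2p}f_j.$$

We have $L_p(x^*)=\zeta^*$ and $\nabla L_p(x^*)=0$. The Hessian at $x^*$ is

$$\nabla^2G+4p\sum_{\lambda_j>0}\lambda_j\nabla f_j\nabla f_j^T-2\sum_{\lambda_j=0}b_j(1-b_j)^{2p}\nabla f_j\nabla f_j^T.$$

The last sum tends to zero as $p\to\infty$. By the second order condition and Finsler's lemma, as in the method of multipliers, the Hessian is positive definite for all $p$ from some $p_0$ on.

On $Q$, the sequence $L_p$ is nondecreasing in $p$. It tends to $f_0$ on $F$ and to $+\infty$ on $Q\setminus F$. Choose an open ball $V$ around $x^*$ on which $L_{p_0}>\zeta^*$ except at $x^*$. Since the minimizer is unique, the increasing open sets $\{L_p>\zeta^*\}\cap Q$ cover the compact set $Q\setminus V$. Hence there are $p\ge p_0$ and $\delta>0$ such that

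$$L_p-\zeta^*\ge2\delta|z|^2\quad\text{on }Q.$$

By (F3), in the variables $z$ and with $R=2$, the polynomial $P=L_p-\zeta^*-\delta|z|^2$ lies in some $\mathcal T_d$. Lemma 5.1, with $\nu=1$ and $M$ large, gives $D$ and $0\le\eta\le\delta/3$ such that

$$P+\eta\sum_{i=1}^n\left(z_i^2+z_i^{2D}\right)\in\overline\Sigma. \tag{12}$$

We claim that, for every real $x_i$,

$$z_i^{2D}\le2z_i^2+z_i^2x_i^{2D-2}(x_i^2-1).$$

If $|x_i|\le2$, then $|z_i|\le1$ and $x_i^{2D-2}(x_i^2-1)\ge-1$, so the claim holds. If $|x_i|\ge2$, it follows from $|z_i|\le|x_i|$ and $x_i^2-1\ge1$.

By (F1), the difference of the two sides is SOS. Adding $\eta$ times these differences and $(\delta-3\eta)|z|^2$ to (12) gives

$$L_p-\zeta^*-\eta\sum_{i=1}^nz_i^2x_i^{2D-2}(1-x_i^2)\in\overline\Sigma.$$

For $j\le m$, the multiplier of $f_j$ is the square of a polynomial in $f_j$. The total multiplier of $1-x_i^2$ is an SOS polynomial in $x_i$. These multipliers fit the supports of both examples once $q$ is large. ∎

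## 6 Concluding discussions

Replacing the powers $(1-f_j/\gamma)^{2p}$ of Kim, Kojima and Waki by Chebyshev multipliers preserves their sparsity and gives an explicit bound on the duality gap. For exponents that are ratios of odd integers, the bound is the exact worst case over the box at every degree. The SOS relaxation achieves the same order, and it terminates finitely under the hypotheses of Theorem 4.2.

Three limitations remain. The SOS remainder is dense, as in [9]. The constant $K$ in Theorem 3.2(b) is not explicit, and we obtain the sharp leading constant for the SOS relaxation only when $k/q\to\infty$. Finally, our optimality statements concern the worst case, and an individual POP may converge faster than its exponent $\alpha$ suggests.

## References

[1] L. Baldi and B. Mourrain, "On the effective Putinar's Positivstellensatz and moment approximation", *Mathematical Programming*, **200** (2023) 71–103.

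[2] L. Baldi, B. Mourrain and A. Parusiński, "On Łojasiewicz inequalities and the effective Putinar's Positivstellensatz", *Journal of Algebra*, **662** (2025).

[3] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, "Optimal degree bounds for sum-of-squares representations", arXiv:2610.24638, 2026.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[6] O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga, "Degree bounds for Positivstellensätze of general semialgebraic sets", arXiv:2605.15821, 2026.

[7] D. Henrion and M. Safey El Din, "Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization", arXiv:2609.20544, 2026.

[8] A. Hurwitz, "Über den Vergleich des arithmetischen und des geometrischen Mittels", *Journal für die reine und angewandte Mathematik*, **108** (1891) 266–268.

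[9] S. Kim, M. Kojima and H. Waki, "Generalized Lagrangian duals and sums of squares relaxations of sparse polynomial optimization problems", Research Report B-395, Tokyo Institute of Technology, 2003, revised 2004; *SIAM Journal on Optimization*, **15** (2005) 697–719.

[10] M. Korda, V. Magron and R. Rios-Zertuche, "Convergence rates for sums-of-squares hierarchies with correlative sparsity", arXiv:2303.14824, 2023.

[11] K. Kurdyka and S. Spodzieja, "Convexifying positive polynomials and sums of squares approximation", *SIAM Journal on Optimization*, **25** (2015) 2512–2536.

[12] J. B. Lasserre, "Global optimization with polynomials and the problem of moments", *SIAM Journal on Optimization*, **11** (2001) 796–817.

[13] J. B. Lasserre and T. Netzer, "SOS approximations of nonnegative polynomials via simple high degree perturbations", *Mathematische Zeitschrift*, **256** (2007) 99–112.

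[14] M. Laurent and L. Slot, "An effective version of Schmüdgen's Positivstellensatz for the hypercube", *Optimization Letters*, **17** (2023) 515–530.

[15] M. Marshall, "Representations of non-negative polynomials having finitely many zeros", *Annales de la Faculté des Sciences de Toulouse*, **15** (2006) 599–609.

[16] M. Muramatsu, H. Waki and L. Tunçel, "Perturbed sums-of-squares theorem for polynomial optimization and its applications", *Optimization Methods and Software*, **31** (2016) 134–156.

[17] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy", *Mathematical Programming*, **146** (2014) 97–121.

[18] V. Powers and B. Reznick, "Polynomials that are positive on an interval", *Transactions of the American Mathematical Society*, **352** (2000) 4677–4692.

[19] C. Scheiderer, "Sums of squares on real algebraic curves", *Mathematische Zeitschrift*, **245** (2003) 725–760.

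[20] K. Schmüdgen, "The K-moment problem for compact semi-algebraic sets", *Mathematische Annalen*, **289** (1991) 203–206.

[21] G. Stengle, "Complexity estimates for the Schmüdgen Positivstellensatz", *Journal of Complexity*, **12** (1996) 167–174.

[22] Y. Zhao and T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares", arXiv:2610.26976, 2026.
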